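\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\olive}{\textsc{Olive}}
\newcommand{\rfolive}{\textsc{RFOlive}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fon}{\F_{\mathrm{on}}}
\newcommand{\Fsur}{\F_{\mathrm{sur}}}
\newcommand{\ea}{\eps_{\mathrm{actv}}}
\newcommand{\ee}{\eps_{\mathrm{elim}}}
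\newcommand{\na}{n_{\mathrm{actv}}}
\newcommand{\nel}{n_{\mathrm{elim}}}

\title{On Reward-Free Exploration in Non-Linear RL:\\ A Short Proof via Implied Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity guarantee of \citet{chen2022} for \rfolive, a reward-free reinforcement learning (RL) algorithm for general function approximation. On the positive side, we give one short proof for both its Q-type and V-type versions, with the original rates, that cites only the Bellman optimality equation and Bernstein's inequality. It shows that every function surviving the offline phase is exactly optimal for a slightly perturbed reward, so offline optimism is not needed. On the negative side, the published statement needs one correction: the Bellman Eluder dimension must be taken at a scale of order $\eps/H^2$, as the original argument also requires. At the printed scale, of order $\eps/H$, we show that no algorithm attains the bound.
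\end{abstract}

\section{Introduction}

In reward-free RL \citep{jin2020}, an agent explores before it is told its task, and must later plan for any reward in a given class from the data it has collected. \citet{chen2022} showed that polynomially many episodes suffice under Bellman completeness and low Bellman Eluder (BE) dimension. Their algorithm, \rfolive, runs \olive{} \citep{jiang2017} with zero reward and reuses its datasets as constraints once the reward is known. Their analysis imports two theorems about \olive{} from \citet{jin2021}, together with steps from the proofs of those theorems, and is carried out separately for the Q-type and V-type algorithms.

In this paper, we prove both guarantees from first principles, for the same algorithm. The whole argument is one concentration lemma and three one-paragraph claims (Appendix~\ref{app:proof}). Table~\ref{tab:summary} shows what is removed.

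\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.21\linewidth}p{0.40\linewidth}p{0.29\linewidth}}
\toprule
\textbf{Step} & \textbf{\citet{chen2022}} & \textbf{This paper}\\
\midrule
Stopping rule & policy loss decomposition and concentration & an identity on each trajectory\\
Online to offline & locate the iteration and level that eliminate a surrogate, then transfer the violation & one function passes every test\\
Returned policy & optimism and policy loss decomposition & perturbation of the reward\\
Uniform convergence & online and offline, for each type & one lemma\\
V-type & a second, longer proof & the same proof\\
Results on \olive & two theorems and parts of their proofs & none cited\\
\bottomrule
\end{tabular}
\caption{Comparison of the two analyses.}
\label{tab:summary}
\end{table}

\paragraph{Technical contribution: functions as rewards}
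Every function is the optimal Q-function of exactly one reward, which we call its \emph{implied reward}. The tests in \rfolive{} estimate linear functionals of this reward. With zero reward, the stopping statistic equals the optimal value of an implied reward, with no sampling error. The online phase therefore certifies that a reward from the difference class which is small on the data is small under \emph{every} policy. Given this certificate, the offline phase is a two-line perturbation argument.

\paragraph{Implications: positive results}
We recover both rates with a stronger conclusion: every offline survivor has an $\eps$-optimal greedy policy. We also justify the lower-order dependence on the reward class, $H^5d_\R$. The offline union bound of \citet{chen2022}, as written, gives $H^7d_\R$.

\paragraph{Implications: negative results}
\citet{chen2022} print the Q-type dimension at scale $\eps/(4H)$. However, they run \olive{} at accuracy $\eps/H$, so the iteration bound they cite concerns the scale $\eps/(4H^2)$. The same factor $H$ is missing in the V-type statement. We prove the theorems with this factor restored, and Theorem~\ref{thm:hard} shows that they are false without it. Their corollaries for linear and low-rank models are unaffected, since the dimension there depends only logarithmically on the scale.

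\paragraph{Related work}
The closest work is \citet{chen2022}, and we know of no other proof of their theorems. The function $Q^*_u$ in our Claim~2 is their surrogate. The count of iterations in Claim~1 is that of \citet{jin2021}, which we reprove. \citet{xie2023} analyze a reward-free version of the squared-loss algorithm \textsc{Golf} under coverability; as we do, they map offline survivors into the online version space. \citet{kong2021} and \citet{zhang2024} use exploration bonuses, under stronger completeness conditions and pointwise eluder dimensions. These results concern other algorithms and hypotheses.

Reading a Bellman residual as a change of reward is a known device in imitation learning and offline RL \citep{garg2021,zanette2021}. The last inequality of our proof is a finite-horizon form of Theorem~2 of \citet{xie2020}. Our lower bound accumulates small hidden effects over the horizon, in the spirit of \citet{du2020}.

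\section{Preliminaries}

\paragraph{Markov decision processes (MDPs)}
An MDP has states $\mathcal X$, actions $\mathcal A$, a fixed initial state $x_0$, and transition kernels $P_h$ for $h\in[H]=\{0,\dots,H-1\}$. A policy is a sequence of maps $\pi_h:\mathcal X\to\mathcal A$. A reward $r=(r_h)_{h\in[H]}$ is a sequence of bounded functions on $\mathcal X\times\mathcal A$, \emph{of either sign}. We write $v^\pi_r=\E_\pi\sum_h r_h(x_h,a_h)$ and $v_r^*=\max_\pi v_r^\pi$. As in the original work, all functions are measurable and all maxima are attained.

For $q=(q_h)_{h\in[H]}$, put $q_H=0$, $\|q\|=\max_h\|q_h\|_\infty$ and $V_q(x_h)=\max_a q_h(x_h,a)$, and let $\pi_q$ be the greedy policy. The zero-reward backup is $(\T_hq_{h+1})(x,a)=\E[V_q(x_{h+1})\mid x_h=x,a_h=a]$. The \emph{implied reward} of $q$ is
\[
r^q_h:=q_h-\T_hq_{h+1},\qquad\text{and it satisfies}\qquad \|r^q-r^{q'}\|\le2\|q-q'\|.
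\]
By definition, $q$ solves the Bellman optimality equation for the reward $r^q$. Hence \citep{puterman1994}
\begin{equation}\label{eq:bellman}
q=Q^*_{r^q}\qquad\text{and}\qquad V_q(x_0)=v^*_{r^q}=v^{\pi_q}_{r^q},
\end{equation}
where $Q^*_r$ denotes the optimal Q-function for $r$. Conversely, the implied reward of $Q_r^*$ is $r$.

\paragraph{Reward-free RL with function approximation}
The agent has a class $\R$ of $[0,1]$-valued rewards and a product class $\F=\F_0\times\dots\times\F_{H-1}$, where $\F_h$ contains $0$ and is bounded in absolute value by $H-h-1$. After exploring without rewards, it must return an $\eps$-optimal policy for every $R\in\R$. We write $\R_h$ for the level-$h$ components of $\R$, set $\F_H=\R_H=\{0\}$, and let $\Fon=\F-\F$. This is a symmetric product class that contains $\F$.

\begin{assum}[Realizability]\label{as:real}
$Q^*_R\in\F+R$ for every $R\in\R$.
\end{assum}

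\begin{assum}[Completeness]\label{as:comp}
For every $h\in[H]$, the operator $\T_h$ maps $\F_{h+1}$ and $\F_{h+1}+\R_{h+1}$ into $\F_h$, and maps $\F_{h+1}-\F_{h+1}$ into $\F_h-\F_h$.
\end{assum}

The first assumption follows from the second by backward induction. We write $\N_\F(\eta)$ and $\N_\R(\eta)$ for the covering numbers in $\|\cdot\|$, with centers in the class.

\begin{definition}[BE dimension, \citealp{jin2021}]\label{def:dim}
The eluder dimension of a function class $\mathcal G$ and a family of distributions $\Gamma$ at scale $\eta$ is the largest $n$ for which there are $\eta'\ge\eta$, $u_1,\dots,u_n\in\mathcal G$ and $\mu_1,\dots,\mu_n\in\Gamma$ with
\[
\sum_{j<i}(\E_{\mu_j}u_i)^2\le\eta'^2<(\E_{\mu_i}u_i)^2\qquad\text{for all }i.
\]
The Q-type dimension $\dim_{\mathrm Q}(\eta)$ is its maximum over $h$ when $\mathcal G=\{r^w_h:w\in\Fon\}$ and $\Gamma$ consists of the laws of $(x_h,a_h)$ under the policies $\pi_w$, $w\in\Fon$. The V-type dimension $\dim_{\mathrm V}(\eta)$ uses the functions $x\mapsto r^w_h(x,\pi_w(x))$ and the laws of $x_h$ instead.
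\end{definition}

\section{\rfolive{} algorithm and results}

Algorithm~\ref{alg} restates \rfolive. Its two types differ in the following choices, where $K=|\mathcal A|$ is finite for the V-type.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
& initial class $\Z$ & action at level $h^t$ & test policies $\Pi^t$ & weight $\kappa$\\
\midrule
Q-type & $\Fon$ & chosen by $\pi^t$ & $\{\pi^t\}$ & $1$\\
V-type & finite cover of $\Fon$ containing $0$ & uniform & $\{\pi_z:z\in\Z\}$ & $K$\\
\bottomrule
\end{tabular}
\end{center}
Iteration $t$ collects a set $\D^t$ of transitions at one level $h=h^t$. For $\pi\in\Pi^t$ and a function $y(x,a,x')$, let
\[
\hat\E^{t,\pi}[y]=\frac1{\nel}\sum_{(x,a,x')\in\D^t}\kappa\,\one[a=\pi_h(x)]\,y(x,a,x').
\]
This is unbiased for $\E^{t,\pi}[y]$, the mean of $y(x_h,a_h,x_{h+1})$ when $\pi^t$ acts before level $h$ and $\pi$ acts at level $h$. The estimated and true average Bellman errors are
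\begin{equation}\label{eq:err}
\hat\Err^R_t(q,\pi)=\hat\E^{t,\pi}\big[q_h(x,a)-R_h(x,a)-V_q(x')\big],
\qquad
\Err^R_t(q,\pi)=\E^{t,\pi}\big[r^q_h-R_h\big].
\end{equation}

\begin{algorithm}[ht]
\caption{\rfolive{} \citep{chen2022}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Online phase}, starting from $\F^0=\Z$.
\For{$t=0,1,\dots$}
\State Let $f^t$ maximize $V_z(x_0)$ over $z\in\F^t$, and let $\pi^t=\pi_{f^t}$.
\State Run $\pi^t$ for $\na$ episodes. Let $\tilde\Err^t_h$ be the sample mean of $f^t_h(x_h,a_h)-V_{f^t}(x_{h+1})$.
\State If $\sum_h\tilde\Err^t_h\le H\ea$, stop with $T=t$. Otherwise choose $h^t$ with $\tilde\Err^t_{h^t}>\ea$.
\State Draw $\nel$ fresh transitions $\D^t$ at level $h^t$, following $\pi^t$ before that level.
\State Let $\F^{t+1}=\{z\in\F^t:|\hat\Err^0_t(z,\pi)|\le\ee\}$, with $\pi=\pi^t$ (Q-type) or $\pi=\pi_z$ (V-type).
\EndFor
\Statex \textbf{Offline phase}, given $R\in\R$.
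\State Let $\Fsur(R)=\{g\in\F+R:|\hat\Err^R_t(g,\pi)|\le\ee/2\text{ for all }t<T,\ \pi\in\Pi^t\}$.
\State Return $\pi_{\hat g}$, where $\hat g$ maximizes $V_g(x_0)$ over $g\in\Fsur(R)$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results for Q-type and V-type \rfolive}

We state the parametric case first, in which $\log\N_\F(\eta)\le d_\F\log(1/\eta)$ and $\log\N_\R(\eta)\le d_\R\log(1/\eta)$ for $\eta<1$. Dimensions are taken to be at least one.

\begin{theorem}[\rfolive, parametric case]\label{thm:main}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$, and suppose Assumptions~\ref{as:real} and~\ref{as:comp} hold. Let $d=\dim_{\mathrm Q}(\eps/(4H^2))$ for the Q-type and $d=\dim_{\mathrm V}(\eps/(8H^2))$ for the V-type. With probability at least $1-\delta$, \rfolive{} uses
\[
\tilde O\big((H^7d_\F+H^5d_\R)\,d^2\kappa\log(1/\delta)/\eps^2\big)
\]
episodes, and for every $R\in\R$ the set $\Fsur(R)$ is nonempty and each $g\in\Fsur(R)$ satisfies $v_R^{\pi_g}\ge v_R^*-\eps$. In particular, the returned policy is $\eps$-optimal.
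\end{theorem}

This gives Theorems~1 and~2 of \citet{chen2022} with the scale corrected. Appendix~\ref{app:proof} contains the version for general covering numbers, the parameter values and the proof.

\subsection{Intuition and proof sketch}

The stopping test looks statistical, but it is exact. The policy $\pi^t$ is greedy, so $f^t_h(x_h,a_h)=V_{f^t}(x_h)$ along every sampled trajectory. The sum over $h$ telescopes to $\sum_h\tilde\Err^t_h=V_{f^t}(x_0)$. Whenever the online phase stops, we therefore have
\begin{equation}\label{eq:stop}
V_z(x_0)\le H\ea\qquad\text{for all }z\in\F^T.
\end{equation}

Now let $u\in\F_h-\F_h$ be a reward paid at level $h$ only, and suppose it is small on the data. Completeness puts $Q^*_u$ in $\Fon$. The tests measure only its implied reward $u$, so $Q^*_u$ passes them all, and \eqref{eq:stop} says that no policy collects much of $u$. The implied reward of an offline survivor $g$ differs from $R$ by $H$ such pieces. Since $\pi_g$ is optimal for that reward, it is nearly optimal for $R$.

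\section{Hardness result for coarser scales}

The next result shows that the scale in Theorem~\ref{thm:main} is the largest possible up to a constant factor. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hard}
Let $H=3m+1$ with $m\ge1$. There are $\eps,C>0$, depending only on $H$, such that for each $K\ge3$ there are classes $\F,\R$ with $d_\F,d_\R\le C\log K$ and a family of $K$-action MDPs with the following properties.
\begin{enumerate}
\item[(i)] Each MDP satisfies Assumptions~\ref{as:real} and~\ref{as:comp}, and both of its BE dimensions at scale $4000\eps/H^2$ are at most $C$.
\item[(ii)] Any reward-free algorithm that attains accuracy $\eps$ with probability $0.99$ in each MDP needs at least $K^2/(100m)$ episodes.
\end{enumerate}
\end{theorem}

For $H\ge32000$, the printed scales $\eps/(4H)$ and $\eps/(8H)$ are at least $4000\eps/H^2$, so the dimensions at those scales are also at most $C$. With $H$ fixed, the printed bounds would be at most $K\,\mathrm{polylog}(K)$, which contradicts (ii) as $K\to\infty$. The construction is in Appendix~\ref{app:hard}.

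\section{Conclusion and discussion}

The guarantee for \rfolive{} reduces to one property of zero-reward exploration: it bounds the value of every single-level reward in $\F-\F$ that is small on the data. The BE dimension enters only in the count of iterations. Because any survivor will do, the offline phase needs only a feasible point. Completeness is used to place the residuals, and their optimal Q-functions, in $\Fon$. Our argument therefore says nothing about the question of \citet{chen2022} on whether realizability alone suffices.

\appendix

\section{Q-type and V-type \rfolive{} results}\label{app:proof}

\paragraph{Parameters}
Let $\ea=\eps/(2H^2)$ for the Q-type and $\ea=\eps/(4H^2)$ for the V-type. Let the integer $d\ge1$ bound the BE dimension of that type at scale $\ea/2$. Set
\[
\ee=\frac{\ea}{4\sqrt d},\qquad \gamma=\frac{\ee}{64},\qquad
\na=\Big\lceil\frac{H^6\iota}{\eps^2}\Big\rceil,\qquad
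\nel=\Big\lceil\frac{(H^6\log N_\F+H^4\log N_\R)\,d\kappa\iota}{\eps^2}\Big\rceil,
\]
where $N_\F\ge\max\{2,\N_\F(\gamma)\}$, $N_\R\ge\N_\R(\gamma)$, and $\iota\ge c\log(2Hd/\delta)$ for a large absolute constant $c$. For the V-type, $\Z\subseteq\Fon$ is any $2\gamma$-cover that contains $0$ and has at most $N_\F^2$ elements. The differences of a $\gamma$-cover of $\F$ form such a set.\footnote{The Q-type thresholds are those of \citet{chen2022}. Their V-type thresholds correspond to accuracy $\eps/2$ here, and their $\gamma$-cover of $\Fon$ is admitted by taking $N_\F=1+\N_\F(\gamma/2)$.}

\begin{theorem*}[Full version of Theorem~\ref{thm:main}]
Under Assumptions~\ref{as:real} and~\ref{as:comp}, with probability at least $1-\delta$, \rfolive{} stops with $T\le Hd$ and hence uses
\[
O\big((H^7\log N_\F+H^5\log N_\R)\,d^2\kappa\iota/\eps^2\big)
\]
episodes. On the same event, for every $R\in\R$ we have $Q_R^*\in\Fsur(R)$, and $v^{\pi_g}_R\ge v_R^*-\eps$ for every $g\in\Fsur(R)$.
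\end{theorem*}

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the estimates from all iterations $t\le Hd$ satisfy:
\begin{enumerate}
\item[(a)] $|\tilde\Err^t_h-\E_{\pi^t}r_h^{f^t}(x_h,a_h)|\le\ea/2$ for all $h$;
\item[(b)] $|\hat\Err^R_t(w+R,\pi)-\Err^R_t(w+R,\pi)|\le12\gamma$ for all $w\in\Fon$, $R\in\R\cup\{0\}$ and $\pi\in\Pi^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Bernstein's inequality \citep{wainwright2019} in the following form. If $|X|\le\kappa B$, $\E X^2\le\kappa B^2$ and $0<s\le B$, then the mean of $n$ independent copies of $X$ is within $s$ of $\E X$, except with probability $2\exp(-ns^2/(4\kappa B^2))$. Each batch is i.i.d.\ given the past, and it suffices to make each part fail with probability at most $\delta/(4Hd)$ per iteration. For (a), use weight $1$, $B=4H$, $s=\ea/2$ and a union bound over $h$.

For (b), the function being averaged is $y=w_h(x,a)-V_{w+R}(x')$. Round $w$ to one of $N_\F^2$ functions $\bar w\in\Fon$ within $2\gamma$, and round $R$ to one of $N_\R+1$ rewards $\bar R\in\R\cup\{0\}$ within $\gamma$. Then $|y-y_1-y_2|\le5\gamma$, where
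\[
y_1=\bar w_h(x,a)-V_{\bar w}(x'),\qquad y_2=V_{\bar w}(x')-V_{\bar w+\bar R}(x').
\]
We have $|y_1\pm5\gamma|\le4H$ and $|y_2|\le1$, and only $y_2$ depends on the reward. The weights $\kappa\one[a=\pi_h(x)]$ lie in $[0,\kappa]$ and have mean $1$, and $|\Pi^t|\le N_\F^2$. So $\hat\E^{t,\pi}$ is within $\gamma$ of $\E^{t,\pi}$ for all $\pi\in\Pi^t$ and all the functions $y_1\pm5\gamma$ and $y_2$, except with probability
\[
4N_\F^4\exp\Big(-\frac{\nel\gamma^2}{64\kappa H^2}\Big)+4N_\F^4N_\R\exp\Big(-\frac{\nel\gamma^2}{4\kappa}\Big).
\]
This is at most $\delta/(4Hd)$ for large $c$, because $\nel\gamma^2/\kappa\ge2^{-20}(H^2\log N_\F+\log N_\R)\iota$. Since the weights are nonnegative,
\[
\hat\E^{t,\pi}[y]\le\hat\E^{t,\pi}[y_1+5\gamma]+\hat\E^{t,\pi}[y_2]\le\E^{t,\pi}[y_1+y_2]+7\gamma\le\E^{t,\pi}[y]+12\gamma.
\]
The lower bound is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

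We work on the event of Lemma~\ref{lem:conc} and recall that $\ee=64\gamma$. The full version follows from three claims, and it gives the parametric case on substituting the covering bounds.

\paragraph{Claim 1} The online phase stops with $T\le Hd$.

\paragraph{Claim 2} Let $u\in\F_h-\F_h$ satisfy $|\E^{t,\pi}[u]|\le44\gamma$ for all $t<T$ with $h^t=h$ and all $\pi\in\Pi^t$. Then $|\E_{\pi}u(x_h,a_h)|\le\eps/(2H)$ for every policy $\pi$.

\paragraph{Claim 3} For every $R\in\R$, we have $Q_R^*\in\Fsur(R)$, and $\pi_g$ is $\eps$-optimal for every $g\in\Fsur(R)$.

\paragraph{Proof of Claim 1}
Otherwise, some level $h$ is chosen in $d+1$ of the iterations $0,\dots,Hd$. For each of these iterations $t$, let $u_t$ and $\mu_t$ be the function and distribution that Definition~\ref{def:dim} attaches to $f^t$ at level $h$. The choice of $h^t$ and Lemma~\ref{lem:conc}(a) give $\E_{\mu_t}u_t>\ea/2$. For each earlier iteration $s$ among them, $f^t$ passed the test on $\D^s$, so Lemma~\ref{lem:conc}(b) gives $|\E_{\mu_s}u_t|\le\ee+12\gamma\le2\ee$. The squares of these terms sum to at most $4d\ee^2=(\ea/2)^2$. The dimension at scale $\ea/2$ thus exceeds $d$, a contradiction.

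\paragraph{Proof of Claim 2}
Regard $u$ as a reward paid at level $h$ only, and let $w=Q^*_u$. Then $w_k=0$ for $k>h$, $w_h=u$, and $w_k=\T_kw_{k+1}$ for $k<h$, so $w\in\Fon$ by completeness. Let $z=w$ for the Q-type, and let $z\in\Z$ be within $2\gamma$ of $w$ for the V-type. The implied reward of $z$ is within $4\gamma$ of $u$ at level $h$, and within $4\gamma$ of zero elsewhere. By \eqref{eq:err} and Lemma~\ref{lem:conc}(b),
\[
|\hat\Err^0_t(z,\pi)|\le44\gamma+4\gamma+12\gamma<\ee\qquad\text{for all }t<T,\ \pi\in\Pi^t.
\]
So $z\in\F^T$, and \eqref{eq:bellman} and \eqref{eq:stop} give
\[
\max_\pi\E_\pi u(x_h,a_h)=V_w(x_0)\le H\ea+\|w-z\|\le\eps/(2H).
\]
The hypothesis also holds for $-u$, which gives the absolute value.

\paragraph{Proof of Claim 3}
The function $Q_R^*\in\F+R$ has implied reward $R$, so its estimated errors are at most $12\gamma\le\ee/2$ in absolute value, and it survives. Now let $g=f+R$ be any survivor and put $e=r^g-R$. By completeness,
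\[
e_h=f_h-\T_h(f_{h+1}+R_{h+1})\in\F_h-\F_h.
\]
By \eqref{eq:err} and Lemma~\ref{lem:conc}(b), $|\E^{t,\pi}[e_{h^t}]|\le\ee/2+12\gamma=44\gamma$ for all $t<T$ and $\pi\in\Pi^t$. Applying Claim~2 to each $e_h$ gives $|v^\pi_{R+e}-v^\pi_R|\le\eps/2$ for every policy $\pi$. By \eqref{eq:bellman}, $\pi_g$ is optimal for $R+e$. Therefore
\[
v_R^{\pi_g}\ge v^{\pi_g}_{R+e}-\eps/2=v^*_{R+e}-\eps/2\ge v_R^*-\eps.
\]
This completes the proof. \qed

\section{Proof of the hardness result}\label{app:hard}

We prove Theorem~\ref{thm:hard}. A secret pair of actions leads, with small probability per attempt, to a region that the agent cannot find while exploring. The reward then reveals the pair and pays the agent to use it. We use rewards in $\{0,1\}$, put $p=1/m$ and $\eps=m/12$, and rescale at the end. Since $H\le4m$, we have $4000\eps/H^2\ge20p$.

\paragraph{Family of hard instances}
The MDPs are layered, with action set $[K]$. They are indexed by a pair $\theta=(\theta_0,\theta_1)\in[K]^2$ and bits $\sigma=(\sigma_h)_{2m\le h\le3m}$. Each state has a label in $\{\circ,+,-,\dagger\}$, and is \emph{live} if its label is not $\dagger$. The state equals its label, except that at odd levels $h<2m$ it also records the preceding action. The initial state is $\circ$.
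\begin{itemize}
\item \emph{Early levels, $h<2m$.} The labels are $\circ$ and $+$. Levels $2j$ and $2j+1$ form an \emph{attempt}. An attempt from $\circ$ with action pair $\theta$ ends in $+$ with probability $p$. In all other cases the label is unchanged. The reward is $R^\theta_h(x,a)=\one[a=\theta_{h\bmod2}]$.
\item \emph{Late levels, $h\ge2m$.} Actions $a\ge2$ lead to $\dagger$, which is absorbing. An action $a\le1$ keeps $\circ$ fixed, and sends both $+$ and $-$ to $+$ if $a=\sigma_h$ and to $-$ otherwise. The reward is $R_h^\theta(x,a)=\one[x\in\{\circ,+\},\,a\le1]$.
\end{itemize}
Let $\R=\{R^\theta:\theta\in[K]^2\}$. In the MDP $(\theta,\sigma)$, the optimal value for $R^\theta$ is $H$.

\paragraph{Constructing the function class}
Start from $\V_H=\{0\}$ and work backward. Let $\F_h$ consist of the functions $(x,a)\mapsto\E[V(x_{h+1})\mid x_h=x,a_h=a]$, over all $V\in\V_{h+1}$ and all MDPs of the family. With $C_h=1+\max_{f\in\F_h}\|f\|_\infty$, let $\V_h$ consist of the functions
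\[
V_{f+r}\qquad\text{and}\qquad \pm\tfrac12V_{f-f'}-C_h\one[x\ne\dagger],
\qquad f,f'\in\F_h,\ r\in\R_h\cup\{0\}.
\]
The two signs give functions whose difference is $V_{f-f'}$. So completeness, and with it realizability, holds in every MDP of the family. By induction, $0\in\F_h$, $C_h\le2^H$, and $|\F_h|$ is at most a power of $K$ whose exponent depends only on $H$.

We claim that every $V\in\V_h$ varies by at most $1$ over the live states. At late levels we claim in addition that $V(\dagger)=0$ and that
\[
\text{(A)}\ \ V(\circ)=V(+)\ge V(-)\qquad\text{or}\qquad\text{(B)}\ \ V\le-1\text{ on the live states}.
\]
Suppose this holds at level $h+1$. Each action sends either all live states or none of them to $\dagger$, so $f(\cdot,a)$ varies by at most $1$ over the live states for every $f\in\F_h$ and $a$. Also $f(\dagger,\cdot)=0$. The functions built from $V_{f-f'}$ therefore satisfy the claim, with (B). At early levels so does $V_{f+r}$, since $r$ depends only on the action.

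At a late level, let $f$ come from $V'\in\V_{h+1}$, and note that $f+r$ vanishes at $\dagger$ and on actions $a\ge2$. If $V'$ satisfies (B), then $V_{f+r}=0$. If $V'$ satisfies (A), then $V_{f+r}(x)=\max\{0,V'(\circ)+r(x,0)\}$ at live states. In both cases the claim holds, with (A).

\paragraph{Verifying low BE dimension}
At an odd early level $h$, the claim shows that each $f\in\F_h$ is within $p$ of a function of the label. The same then holds for $\V_h$, and so for $\F_{h-1}$. At late levels, the state is its label and $f$ depends only on the label and $\min\{a,2\}$. We call this pair the \emph{kind} of $(x,a)$; there are twelve kinds.

By completeness, $r^w_h$ is a signed sum of four members of $\F_h$ for each $w\in\Fon$. Hence every function in Definition~\ref{def:dim} is within $4p$ of a function of the kind (Q-type) or of the label (V-type), bounded by $2^{H+3}$. Partition the distributions on kinds, or on labels, into cells of $\ell_1$-diameter at most $p2^{-H-2}$. The number of cells needed depends only on $H$. Two laws whose marginals lie in one cell give expectations that differ by at most $10p$.

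Suppose that five laws of a sequence in Definition~\ref{def:dim}, with $\eta'\ge20p$, shared a cell. The function attached to the last would have expectation above $\eta'/2$ in absolute value under each of the other four, and these squares would sum to more than $\eta'^2$. So both dimensions are at most four times the number of cells, however ties are broken.\footnote{The MDPs differ only by relabelings of the actions that preserve $\F$. Their dimensions, taken over all greedy policies, are therefore equal, and giving this number to the algorithm reveals nothing.}

\paragraph{Lower bound for exploration}
Fix $\theta$ and a policy $\pi$, and draw $\sigma$ uniformly. The loss $H-v^\pi_{R^\theta}$ is the expected number of missed rewards. An episode with $x_{2m}=+$ misses at least $m/2$ of them on average, since each of the next $m$ states is $-$ or $\dagger$ with probability at least $1/2$.

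Let $k$ be the number of attempts in which $\pi$ plays $\theta$ when the label stays $\circ$. If $k\ge m/2$, then $x_{2m}=+$ with probability at least $1-e^{-1/2}>1/3$. If $k<m/2$, then the episodes with $x_{2m}=\circ$ also miss at least $m/2$ rewards. In both cases the mean loss is at least $m/6$. The loss is at most $4m$, so it exceeds $\eps=m/12$ with probability at least $1/48$ over $\sigma$.

Now draw $\theta$ uniformly as well. Couple an $n$-episode algorithm with its run in the MDP where no attempt succeeds. That run is independent of $(\theta,\sigma)$, so its output for $R^\theta$ is independent of $\sigma$ given $\theta$. The two runs agree unless $\theta$ is attempted, which has probability at most $nm/K^2$. The algorithm therefore fails with probability at least $1/48-nm/K^2$. For this to be at most $0.01$, we need $n\ge K^2/(100m)$.

Finally, multiply $\F$, $\R$ and $\eps$ by $2^{-H-2}$. Completeness, the dimension bound and the lower bound are preserved. All functions and rewards are now bounded by $1/4$, and $\F_{H-1}=\{0\}$, so the range conditions hold. The covering numbers equal $1$ at radii $\eta\ge1/2$, so we may take $d_\F=\log_2|\F|$ and $d_\R=\log_2|\R|$. \qed

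\end{document}
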